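# Exact Conditions for Second-Order Structure in Robust Inventory and Queueing Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** Turgay, Karaesmen and Örmeci proved that a one-dimensional event-based dynamic program keeps its structure when Nature draws the event probabilities from a state-independent set. We strengthen their theorem for systems that move one unit at a time, under explicit bounds on the event probabilities. In one dimension, concavity is preserved if and only if it is preserved on linear functions, even with state-dependent sets, uncertain rewards or criteria other than the worst case. Monotonicity in time extends to stationary single-server queues with zero terminal value. In several dimensions, we characterize the uncertainty sets that preserve supermodularity and $L^\natural$-concavity for all accept/reject rewards. Up to convexification and dominated points, supermodularity in two dimensions requires exactly a product over stations, and all other cases require exactly a product of contrapolymatroids. Finally, for discounted parallel queues with finite buffers, linear holding costs and arbitrary uncertainty sets, we determine every possible admission region of a class whose reward is below the cost of holding a customer forever.

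**Keywords:** robust dynamic programming; queueing control; inventory control; supermodularity; polymatroids

## 1. INTRODUCTION

Arrival, demand and service rates are seldom known exactly. Robust dynamic programming protects against this by letting an adversary, Nature, choose the transition probabilities from an uncertainty set (Iyengar [9], Nilim and El Ghaoui [16]). The resulting policy is far easier to use if it keeps the thresholds and switching curves of the nominal problem.

For nominal problems, such structure is obtained systematically by event-based dynamic programming (EBDP), surveyed by Koole [12]. Çil et al. [4] and Vercraene et al. [21] use EBDP to study changes in the parameters. On the robust side, Jain et al. [10] obtain threshold policies under entropy-based uncertainty, and Turgay et al. [19] analyze rationing under interval uncertainty. Bäuerle and Glauner [2] treat general state spaces, with convexity results on the real line. Iancu et al. [8] exploit supermodularity in the disturbances of a scalar system. Cohen [5] analyzes a multiclass queue in heavy traffic.

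The closest work is that of Turgay et al. [20]. Their main result, Theorem 3, concerns a scalar state and a state-independent uncertainty set. Its first part says that the robust value function is monotone and concave if every event operator preserves these properties. Its second part says that marginal values are monotone in time if the marginal benefits of all operators are monotone in the same direction. The latter hypothesis excludes queues with both arrivals and departures. In several dimensions, their results cover first-order properties and componentwise concavity, and further properties are left as an open problem. Supermodularity is the main missing one. The difficulty is that a minimum of concave functions is concave, whereas a minimum of supermodular functions need not be supermodular.

We consider events that change one coordinate by at most one unit. Under the probability bounds stated with each theorem, our contributions are as follows.

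1. For one station, we replace the hypothesis of the first part of [20, Theorem 3] by a necessary and sufficient condition. We also weaken the hypothesis of the second part so that it covers stationary queues. Both results allow state-dependent sets, uncertain rewards and other attitudes to ambiguity (Theorem 1).
2. For two stations, each with its own arbitrary uncertainty set, submodularity is preserved, and so is supermodularity on rectangles (Theorem 2).
3. For accept/reject events in any dimension, we characterize the sets that preserve supermodularity or $L^\natural$-concavity for all rewards (Theorem 3).
4. For discounted parallel queues with finite buffers, linear holding costs and arbitrary sets, we characterize the possible admission regions of a class whose reward is below the cost of holding a customer forever (Theorem 4).

Batch operators, which [20] allows, are excluded. Appendix B shows that our result on time is false for them.

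Section 2 sets up the framework. Sections 3 and 4 treat one and several stations. Section 5 applies the results to standard models, and Section 6 concludes.

## 2. ROBUST EBDP FRAMEWORK

Stages are $t=0,\dots,T$, and for now the state space is $X=\{0,\dots,N\}$ with $N\le\infty$. We write $\Delta f(x)=f(x+1)-f(x)$ and abbreviate nondecreasing and nonincreasing by ND and NI. Event $i$ has a step $d_i=\pm1$ and an operator $T_if=f+B_if$, whose marginal benefit is

$$B_if(x)=\max_{\pi}\{r_i(x,\pi)+q_i(x,\pi)[f(x+d_i)-f(x)]\}.$$

Here $\pi$ is the action and $q_i\in[0,1]$, with $q_i=0$ if the step would leave $X$. This covers every operator in [20, Table 1] except the two batch operators. With holding cost $h_t$ and compact uncertainty sets $\mathcal P_t(x)$, the robust value function satisfies

$$w_t(x)=w_{t+1}(x)-h_t(x)+\min_{p\in\mathcal P_t(x)}\sum_{i=1}^n p_iB_iw_{t+1}(x).\tag{1}$$

With probability $1-\sum_ip_i$, no event occurs.

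We need only one feature of (1). It has the form $w_t=\mathcal T_tw_{t+1}$, where

$$\mathcal T_tf=f+\mathcal B_tf,\qquad \mathcal B_tf(x)=H_t(x;\Delta f(x-1),\Delta f(x)),\tag{2}$$

and each $H_t$ is a station in the following sense.

**DEFINITION:** A real function $H(x;b,a)$ is a *station with rates* $(\lambda,\mu)$ if it ignores $b$ at $x=0$, ignores $a$ at $x=N$, and satisfies, for all $\delta\ge0$,

$$\begin{aligned}0&\le H(x;b,a+\delta)-H(x;b,a)\le\lambda\delta,\\ 0&\le H(x;b,a)-H(x;b+\delta,a)\le\mu\delta.\end{aligned}\tag{3}$$

In (1), $\lambda$ and $\mu$ are the largest total probabilities of upward and downward events that Nature can choose. Condition (3) is stable under averages and under finite-valued suprema and infima. Hence (2) also includes:

- the S-robust criterion of Xu and Mannor [22];
- the Hurwicz criterion, which averages the worst and best cases;
- the game in which the controller commits to all actions and Nature then picks probabilities and rewards jointly, a model proposed for future study in [20, Section 8.1].

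For one of our results we assume

$$\lambda+\mu+\min\{\lambda,\mu\}\le1.\tag{4}$$

This is automatic when all events move the state in the same direction. In a continuous-time model with bounded rates, it holds for any sufficiently large uniformization constant [13].

## 3. STRUCTURAL PROPERTIES OF A SINGLE STATION

Write $f\preceq g$ if $g-f$ is ND. For a closed interval $I$, let $\mathcal C_I$ be the class of concave functions with all differences $\Delta f(x)$ in $I$. Thus $I=[0,\infty)$ gives the ND concave functions and $I=(-\infty,0]$ the NI concave functions. Let $\ell_s(x)=sx$. As in [20], $w$ is called supermodular (submodular) in $(x,t)$ if $w_t-w_{t+1}$ is ND (NI) for all $t$.

Our starting point is that the marginal values evolve by a monotone difference scheme. This idea comes from the numerical analysis of conservation laws (Crandall and Majda [6]). Its linear case is the stochastic monotonicity of birth-and-death chains (Keilson and Kester [11]).

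**LEMMA 1:** If $\lambda+\mu\le1$, then $\Delta\mathcal Tf(x)$ is an ND function of $\Delta f(x-1)$, $\Delta f(x)$ and $\Delta f(x+1)$. In particular, $f\preceq g$ implies $\mathcal Tf\preceq\mathcal Tg$.

**PROOF:** Call the three differences $b,a,c$. Then

$$\Delta\mathcal Tf(x)=a+H(x+1;a,c)-H(x;b,a).$$

By (3), this is ND in $b$ and $c$. Raising $a$ by $\delta$ raises it by at least $(1-\mu-\lambda)\delta\ge0$. □

**THEOREM 1:** Let every $H_t$ be a station with rates $(\lambda,\mu)$, where $\lambda+\mu\le1$. Let $\mathcal F$ be any class of functions containing all $w_t$.

(i) Assume (4). Then $\mathcal T_t$ maps $\mathcal C_I$ into itself if and only if $\mathcal T_t\ell_s\in\mathcal C_I$ for every $s\in I$. If this holds for all $t$ and $w_T\in\mathcal C_I$, then every $w_t$ is in $\mathcal C_I$.

(ii) Suppose that for each $t\le T-2$ there is $\gamma_t\ge0$ such that $\mathcal B_tf-\gamma_t\mathcal B_{t+1}f$ is ND (NI) for all $f\in\mathcal F$. Then $w$ is supermodular (submodular) in $(x,t)$ if and only if $w_{T-1}-w_T$ is ND (NI).

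(iii) Let $\tilde w_t=\tilde{\mathcal T}_t\tilde w_{t+1}$ be a second model with the same rates. If $w_T\preceq\tilde w_T$ and $\mathcal T_tf\preceq\tilde{\mathcal T}_tf$ for all $t$ and $f\in\mathcal F$, then $w_t\preceq\tilde w_t$ for all $t$.

**PROOF:** (i) Necessity holds because $\ell_s\in\mathcal C_I$. For sufficiency, drop the index $t$ and put $G(x,s)=H(x;s,s)$. By hypothesis, $G(\cdot,s)$ is concave for $s\in I$.

Take $f\in\mathcal C_I$ and $0<x<N$. Let $b=\Delta f(x-1)$, $a=\Delta f(x)$ and $\delta=b-a\ge0$. Concavity of $f$ and (3) give $\mathcal Bf(x-1)\le G(x-1,b)$ and $\mathcal Bf(x+1)\le G(x+1,a)$. So the second difference of $\mathcal Tf$ at $x$ is at most $D-\delta$, where

$$D=G(x-1,b)+G(x+1,a)-2H(x;b,a).\tag{5}$$

By (3),

$$G(x-1,b)\le G(x-1,a)+\lambda\delta,\qquad H(x;b,a)\ge G(x,a)-\mu\delta.$$

Concavity of $G(\cdot,a)$ therefore gives $D\le(\lambda+2\mu)\delta$. Likewise,

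$$G(x+1,a)\le G(x+1,b)+\mu\delta,\qquad H(x;b,a)\ge G(x,b)-\lambda\delta,$$

and concavity of $G(\cdot,b)$ gives $D\le(2\lambda+\mu)\delta$. Hence $D\le\delta$ by (4), and $\mathcal Tf$ is concave.

If $I$ has a finite upper endpoint $s$, then $f\preceq\ell_s$, and Lemma 1 gives $\Delta\mathcal Tf\le\Delta\mathcal T\ell_s\le s$. A finite lower endpoint is handled in the same way. The last assertion follows by induction.

(ii) We treat the ND case, the other being symmetric. Necessity is immediate. Suppose $w_{t+1}\succeq w_{t+2}$. By Lemma 1,

$$\mathcal T_{t+1}w_{t+1}\succeq\mathcal T_{t+1}w_{t+2}=w_{t+1},$$

so $\mathcal B_{t+1}w_{t+1}$ is ND. Then

$$w_t-w_{t+1}=\gamma_t\mathcal B_{t+1}w_{t+1}+(\mathcal B_tw_{t+1}-\gamma_t\mathcal B_{t+1}w_{t+1})$$

is a sum of two ND functions. Backward induction completes the argument.

(iii) If $w_{t+1}\preceq\tilde w_{t+1}$, then $\mathcal T_tw_{t+1}\preceq\tilde{\mathcal T}_tw_{t+1}\preceq\tilde{\mathcal T}_t\tilde w_{t+1}$, by the hypothesis and Lemma 1. □

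**REMARK:** Under the hypotheses of [20, Theorem 3(i)], $\mathcal T_t\ell_s$ is a minimum of functions in $\mathcal C_I$, so the condition in part (i) holds. Under those of [20, Theorem 3(ii)], $\mathcal B_tf$ is a minimum of ND (NI) functions, which is the case $\gamma_t=0$ of part (ii). Thus, for unit steps and under (4), Theorem 1 contains that theorem. The choice $\gamma_t=1$ adds every stationary model, with no condition on the directions of the marginal benefits. The earlier theorem does not need (4), but the criterion in part (i) does: Appendix B shows that the bound is sharp.

## 4. STRUCTURAL PROPERTIES OF MULTIDIMENSIONAL SYSTEMS

The state is now $x=(x_1,\dots,x_m)$, and each step is $\pm e_j$, where $e_j$ is a unit vector. We write $\Delta_jf(x)=f(x+e_j)-f(x)$. The events with steps $\pm e_j$ belong to station $j$.

### 4.1. Two Stations

Let $X\subseteq\mathbb Z_+^2$ be a down-set, meaning that $0\le y\le x\in X$ implies $y\in X$. This allows a shared buffer. When Nature has a separate uncertainty set for each station, the robust operator is

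$$\mathcal T_tf(x)=f(x)-h_t(x)+\sum_{j=1}^2H_{j,t}\bigl(x_j;\Delta_jf(x-e_j),\Delta_jf(x)\bigr).\tag{6}$$

If $x+e_j\notin X$, we set $\Delta_jf(x)=-\infty$ and define $H_{j,t}$ there by its limit, which we assume finite. For an admission operator, this says that the arrival is blocked. A function is submodular (supermodular) if $\Delta_1\Delta_2f\le0$ ($\ge0$) on every unit square in $X$.

**THEOREM 2:** Let $H_{j,t}$ be stations with rates $(\lambda_j,\mu_j)$, where $\lambda_1+\mu_1+\lambda_2+\mu_2\le1$. If every $h_t$ is supermodular and $w_T$ is submodular, then every $w_t$ is submodular. If $X$ is a rectangle, the same holds with the two properties interchanged.

**PROOF:** Let $f$ be submodular, and let $F_j(x)$ be the $j$th summand in (6). Since $X$ is a down-set, $\Delta_1f(y+e_2)\le\Delta_1f(y)$ whenever $y,y+e_2\in X$, including when a side is $-\infty$. Fix a unit square with lowest corner $x$, and put $\delta=-\Delta_1\Delta_2f(x)\ge0$.

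In passing from $x+e_1$ to $x+e_1+e_2$, the argument $b$ of $H_{1,t}$ falls by exactly $\delta$ and the argument $a$ does not rise. By (3),

$$F_1(x+e_1+e_2)-F_1(x+e_1)\le\mu_1\delta.$$

In passing from $x+e_2$ to $x$, the argument $a$ rises by exactly $\delta$ and the argument $b$ does not fall. Hence

$$F_1(x)-F_1(x+e_2)\le\lambda_1\delta.$$

Adding gives $\Delta_1\Delta_2F_1(x)\le(\lambda_1+\mu_1)\delta$, and the same argument applies to $F_2$. Therefore

$$\Delta_1\Delta_2\mathcal T_tf(x)\le-(1-\lambda_1-\mu_1-\lambda_2-\mu_2)\delta\le0.$$

On a rectangle, $\Delta_1f(y)$ and $\Delta_1f(y+e_2)$ are infinite together, and similarly for $\Delta_2$. The argument then applies to supermodular $f$ with all inequalities reversed. Induction on $t$ finishes the proof. □

With known rewards, each station's optimal decisions are thus monotone in the state of the other station. No concavity is assumed or concluded.

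### 4.2. Uncertainty Sets That Preserve Second-Order Properties

Let $m\ge2$ and $X=\prod_j\{0,\dots,N_j\}$, with $4\le N_j<\infty$. We consider *accept/reject events*:

$$B_if(x)=\bigl(R_i+f(x+d_i)-f(x)\bigr)^+\quad\text{if }x+d_i\in X,\tag{7}$$

and $B_if(x)=0$ otherwise. Depending on the signs of $d_i$ and $R_i$, these are the admission, production, rationing and controlled departure operators.

Fix the steps and a nonempty compact set $\mathcal P\subset\mathbb R^n_+$ with $\sum_i\max_{p\in\mathcal P}p_i\le1$. Define

$$\rho(z)=\min_{p\in\mathcal P}p\cdot z\quad(z\ge0),\qquad \mathcal T_Rf=f+\rho(B_1f,\dots,B_nf).$$

We say that $\mathcal P$ *preserves* a class of functions if $\mathcal T_R$ maps the class into itself for every $R\in\mathbb R^n$. Since benefits are nonnegative, only the set

$$\mathcal P^+=\operatorname{conv}\mathcal P+\mathbb R_+^n=\{p:\ p\cdot z\ge\rho(z)\text{ for all }z\ge0\}$$

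matters. The function $\rho$ is concave and positively homogeneous, hence superadditive.

A function on $X$ is supermodular if $\Delta_j\Delta_kf\ge0$ for all $j\ne k$. It is $L^\natural$-concave if

$$f(x)+f(y)\le f\bigl(\lceil\tfrac{x+y}2\rceil\bigr)+f\bigl(\lfloor\tfrac{x+y}2\rfloor\bigr)\quad\text{for all }x,y.$$

This is a standard route to monotone switching curves. We use three known facts, from Topkis [18], Murota [15] and Edmonds [7].

- Both classes are convex cones. Both are closed under maximizing out variables subject to integer bounds on variables and on their differences. In particular, each operator $T_i$ given by (7) preserves both.
- $L^\natural$-concave functions are supermodular. Concave functions of $x_j$, or of $x_j-x_k$, are $L^\natural$-concave.
- A *contrapolymatroid* on a finite set $E$ is a set $\{p:\sum_{i\in S}p_i\ge\nu(S)\text{ for all }S\subseteq E\}$, where $\nu$ is ND and supermodular and $\nu(\emptyset)=0$. For $z\ge0$, the minimum of $p\cdot z$ over it is $\int_0^\infty\nu(\{i:z_i>s\})\,ds$. For each ordering of $E$, a single greedy vector attains this minimum for all $z\ge0$ that are NI in that ordering.

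Let $E_d$ be the set of events with step $d$.

**THEOREM 3:**

(i) For $m=2$, $\mathcal P$ preserves supermodularity if and only if $\mathcal P^+$ is the product of its projections on the two stations. The same condition characterizes preservation of submodularity.

(ii) For $m\ge2$, $\mathcal P$ preserves $L^\natural$-concavity if and only if $\mathcal P^+$ is a product of contrapolymatroids, one on each $E_d$.

(iii) For $m\ge3$, $\mathcal P$ preserves supermodularity if and only if the condition in (ii) holds.

**PROOF:** (i) Let $z^j$ be $z$ with the entries outside station $j$ set to zero. The product condition is equivalent to $\rho(z)=\rho(z^1)+\rho(z^2)$ for all $z\ge0$. If it holds, $\mathcal T_R$ has the form (6) and Theorem 2 applies.

Conversely, take $R=z\ge0$, $M\ge\max_iz_i$ and $k\in\{1,3\}$. The function

$$f(x)=M\,\mathbf 1\{x_1=1\}+M\,\mathbf 1\{x_2=k\}$$

is both supermodular and submodular. On $\{1,3\}^2$, the benefits of station $j$ vanish where $f$ peaks in $x_j$, and equal $z^j$ at the other value of $x_j$. Supermodularity of $\mathcal T_Rf$ with $k=3$, or submodularity with $k=1$, therefore gives $\rho(z)\le\rho(z^1)+\rho(z^2)$. Superadditivity gives the reverse inequality.

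*Sufficiency in (ii) and (iii).* Within $E_d$, the benefits (7) are ordered like the rewards $R_i$, whatever $f$ and $x$ may be. The greedy vectors for these orderings combine into one $p^*\ge0$ that is optimal for Nature at every $f$ and $x$. Since $\sum_ip_i^*=\rho(\mathbf 1)\le1$, the operator $\mathcal T_R$ is a convex combination of the $T_i$ and the identity. It therefore preserves both classes.

*Necessity, Step 1.* Let $F(R)=\rho(R^+)$, and let $\chi_d$ be the indicator vector of $E_d$. We show that $F$ is convex along each $\chi_d$. Both classes are invariant under permuting coordinates and under $x\mapsto(N_1,\dots,N_m)-x$, so we may take $d=e_1$. Write $\chi=\chi_{e_1}$ and $\psi=\chi_{-e_2}$, and fix $\varepsilon>0$. Coordinates not mentioned below are set to 1. At an interior state with $f(x)=0$,

$$\mathcal T_Rf(x)=F\Bigl(R+\sum_df(x+d)\chi_d\Bigr).\tag{8}$$

For (iii), take the supermodular function $f=\varepsilon\,\mathbf 1\{x_1\ge2\}(x_2+x_3)$. At $x_1=1$ and $(x_2,x_3)\in\{1,2\}^2$, formula (8) equals $F(R+\varepsilon(x_2+x_3)\chi)$. Supermodularity of $\mathcal T_Rf$ gives

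$$F(R+2\varepsilon\chi)+F(R+4\varepsilon\chi)\ge2F(R+3\varepsilon\chi).$$

For (ii), put $K(R)=F(R)-F(R-\varepsilon\chi)$. We use two $L^\natural$-concave functions. First let $f=-\varepsilon(x_1-2)^+-\varepsilon(1-x_2)^+$. Supermodularity of $\mathcal T_Rf$, comparing $(1,1),(2,2)$ with $(1,2),(2,1)$, gives

$$F(R-\varepsilon\psi)+F(R-\varepsilon\chi)\ge F(R)+F(R-\varepsilon\chi-\varepsilon\psi).$$

That is, $K(R)\le K(R-\varepsilon\psi)$. Next let $f=-\varepsilon(x_1-2)^+-\varepsilon(x_1-x_2)^+$. The points $(1,1)$ and $(2,3)$ have rounded midpoints $(1,2)$ and $(2,2)$, so

$$F(R-\varepsilon\chi-\varepsilon\psi)+F(R-\varepsilon\chi)\le F(R)+F(R-2\varepsilon\chi-\varepsilon\psi).$$

That is, $K(R-\varepsilon\psi-\varepsilon\chi)\le K(R)$. Together, these yield $K(R'-\varepsilon\chi)\le K(R')$ for $R'=R-\varepsilon\psi$.

In both cases $R$ and $\varepsilon$ are arbitrary, so $F$ is midpoint convex along $\chi$. Being continuous, it is convex along $\chi$.

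*Necessity, Step 2.* Take $z\ge0$ and $d$ such that $S=\{i\in E_d:z_i>0\}$ is nonempty, and let $s_0=\min_{i\in S}z_i$. For $M>0$, set $R_i=z_i$ if $z_i>0$ and $R_i=-M$ otherwise. Then

$$F(R+s\chi_d)=\rho(z+s\mathbf 1_S)\qquad(-s_0\le s\le M).$$

The left side is convex in $s$ and the right side is concave. Since $M$ is arbitrary, $\rho(z+s\mathbf 1_S)$ is affine on $[-s_0,\infty)$. Its slope is $\lim_{s\to\infty}\rho(z+s\mathbf 1_S)/s=\rho(\mathbf 1_S)$. Thus

$$\rho(z)=\rho(z-s_0\mathbf 1_S)+s_0\rho(\mathbf 1_S).$$

Put $\nu(S)=\rho(\mathbf 1_S)$. Induction on the size of the support of $z$ gives

$$\rho(z)=\sum_d\int_0^\infty\nu(\{i\in E_d:z_i>s\})\,ds.\tag{9}$$

The function $\nu$ is ND and $\nu(\emptyset)=0$. For $S,S'\subseteq E_d$, (9) and superadditivity give

$$\nu(S\cup S')+\nu(S\cap S')=\rho(\mathbf 1_S+\mathbf 1_{S'})\ge\nu(S)+\nu(S').$$

So $\nu$ defines a contrapolymatroid on each $E_d$. By (9), minimizing $p\cdot z$ over their product gives $\rho(z)$. Hence this product is $\mathcal P^+$. □

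For example, suppose each station has at least two events and its own full-dimensional ellipsoid. Then $\mathcal P^+$ is a product over stations but is not a polyhedron. Such a set preserves supermodularity with two stations and not with three. It never preserves $L^\natural$-concavity.

**REMARK:** Theorem 3 concerns all rewards and all functions in the class. A particular model can have a structured value function even though its set fails the test.

### 4.3. Admission Regions under Arbitrary Uncertainty Sets

We now ask what remains of the threshold structure when the uncertainty set couples the stations freely. Let $m\ge1$ and $X=\prod_j\{0,\dots,N_j\}$, with $1\le N_j<\infty$. We work in continuous time, with discount rate $\alpha>0$ and holding cost $h(x)=\sum_jh_jx_j$, where $h_j\ge0$.

Event 0 is the arrival of a given class at queue 1. It has the form (7), with step $e_1$, known rate $\lambda_0>0$ and reward

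$$0<R_0<h_1/\alpha.$$

The upper bound says that the reward does not pay for holding the customer forever.

A *model* adds finitely many events and a nonempty compact set $\mathcal P$ of nonnegative rate vectors for them. Each added event is one of the following:

- an accept/reject event (7);
- an uncontrolled departure, with $B_if(x)=f(x-e_j)-f(x)$ if $x_j\ge1$ and $0$ otherwise;
- a fixed charge, with $B_if=-1$.

The robust value function is the solution of

$$\alpha w(x)+h(x)=\lambda_0B_0w(x)+\min_{p\in\mathcal P}\sum_{i\ge1}p_iB_iw(x).\tag{10}$$

It is unique, because uniformization turns (10) into the fixed-point equation of a contraction [9, 16].

Let $X^-=\{x\in X:x_1<N_1\}$. The *admission region* is

$$\mathcal A=\{x\in X^-:R_0+\Delta_1w(x)>0\}.$$

Call a subset of $X^-$ *rooted* if each of its points is joined to a state with $x_1=0$ by a path of unit steps inside the subset.

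**THEOREM 4:** Fix $X,\alpha,h,\lambda_0,R_0$ as above. A subset of $X^-$ is the admission region of some model if and only if it is rooted.

**PROOF:** Take $x\in\mathcal A$ with $x_1\ge1$. Then

$$\alpha\Delta_1w(x)+h_1>h_1-\alpha R_0>0.$$

So the right side of (10) is larger at $x+e_1$ than at $x$, and some event satisfies $B_iw(x+e_1)>B_iw(x)$. This event is not a fixed charge. Let $d$ be its step.

If $x+e_1+d\notin X$, then $B_iw(x+e_1)=0$. Also $B_iw(x)\ge0$, since the event is either of type (7) or a departure from an empty queue $j\ne1$. This is a contradiction.

Thus $x+e_1+d\in X$, and $x_1\ge1$ gives $x+d\in X^-$. At both states, the benefit is the same ND function of $w(\cdot+d)-w(\cdot)$. It follows that

$$\Delta_1w(x+d)>\Delta_1w(x),$$

and in particular $x+d\in\mathcal A$. Repeating this step gives a path in $\mathcal A$ along which $\Delta_1w$ strictly increases. The path is finite and can stop only at $x_1=0$. Hence $\mathcal A$ is rooted.

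The converse is proved in Appendix A. □

For $m=1$, the rooted sets are the initial intervals, so we recover threshold policies. For $m\ge2$, rooted sets may have holes or wind in spirals. A customer can then be rejected at $x$ and admitted at $x+e_1$. Connectedness to the states where queue 1 is empty is therefore the exact form that the threshold property takes in this class of models. There is no conflict with the componentwise concavity result in [20, Theorem 5], which assumes that every operator preserves that property.

## 5. ILLUSTRATION OF THE RESULTS

The first two examples are stationary, with $N=\infty$, $w_T=0$, state-independent uncertainty sets and rates satisfying (4). The holding cost $h$ is ND and convex. The criterion may be worst-case, S-robust or Hurwicz. In both examples $H(x;s,s)=g(s)-h(x)$ for $x\ge1$, for some function $g$.

### 5.1. Admission to a Single-Server Queue

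Several classes are subject to admission control or pricing. Service earns no reward, and if it is controlled, idling is free. On $\ell_s$ with $s\le0$, the benefit of a departure event lies in $[0,-s]$ for $x\ge1$ and is zero at $x=0$. Hence

$$g(s)+\mu s\le H(0;s,s)+h(0)\le g(s).$$

It follows that $\mathcal T\ell_s$ is NI and concave. By Theorem 1(i), so is every $w_t$. Moreover $w_{T-1}=g(0)-h$ is NI, so Theorem 1(ii) with $\gamma_t=1$ shows that $w$ is submodular in $(x,t)$.

The admission thresholds are therefore ND in $t$, for every uncertainty set. Such monotonicity is classical for nominal queues [13], but is outside the scope of [20, Theorem 3]. The conclusions about $w$ also hold when Nature picks rewards and probabilities jointly, because the displayed bounds still apply. The policy then need not have thresholds [20, Appendix C.3].

### 5.2. A Make-to-Stock System

Units are produced at cost $C\ge0$, and demands are rationed or priced and may be refused. Then $H(0;s,s)\le g(s)-h(0)$ for every $s$. Theorem 1(i) with $I=\mathbb R$ shows that $w_t$ is concave. We claim that

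$$\max\{\Delta w_t,C\}\ge\max\{\Delta w_{t+1},C\},\tag{11}$$

so that base-stock levels are NI in $t$.

This is clear for $t=T-1$. Assume it for $t+1$. At a state with $\Delta w_{t+1}(x)\le C$, there is nothing to prove. Otherwise, concavity and the induction hypothesis give $\Delta w_{t+1}\ge\Delta w_{t+2}$ at $x$, and also at $x-1$ if $x\ge1$. The difference at $x+1$ enters $\Delta\mathcal Tf(x)$ only through its maximum with $C$. Lemma 1 therefore gives $\Delta w_t(x)\ge\Delta w_{t+1}(x)$, which proves (11).

### 5.3. Nested Sets in Capacity Control

Suppose all events are rationing events and $w_T=0$. Let $\mathcal P$ be a weighted $\ell_q$ ball of feasible probability vectors, with center $\bar p$ and radius $r$. Then $\rho(z)=\bar p\cdot z-r\|z\|_*$, where $\|\cdot\|_*$ is the dual norm.

Every $w_t$ is concave by Theorem 1(i). For concave $f$, each $B_if$ is nonnegative and ND, so $\|(B_if(x))_i\|_*$ is ND in $x$. Theorem 1(iii) shows that marginal values and protection levels are NI in $r$. This complements the comparisons for interval sets in [19].

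### 5.4. A Two-Class Loss System

Two classes share $c$ servers, so $X=\{x\in\mathbb Z_+^2:x_1+x_2\le c\}$. The arrival rate $\theta$ and per-customer service rate $\sigma$ of class $j$ range jointly over an arbitrary compact set $\Theta_j$. Uniformize so that the bound in Theorem 2 holds. Then

$$H_j(x_j;b,a)=\min_{(\theta,\sigma)\in\Theta_j}\{\theta(R_j+a)^+-\sigma x_jb\}.$$

With $h=0$ and $w_T=0$, Theorem 2 shows that $w_t$ is submodular. So each class is admitted when the other class's occupancy is below a threshold, which depends on its own occupancy and on $t$. This extends the nominal threshold results of Altman et al. [1] and Örmeci et al. [17] to the robust setting.

## 6. CONCLUSIONS AND PERSPECTIVES

For unit-step systems with suitably bounded event probabilities, the amount of structure that survives uncertainty depends sharply on the dimension. With one station, concavity can be checked on linear functions, whatever the attitude to ambiguity. With two stations and accept/reject events, supermodularity is preserved exactly when Nature cannot trade one station off against the other. With three or more, it is preserved only when Nature has a fixed greedy response, in which case the robust problem is a nominal one.

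Two questions remain. One is to find the right conditions for batch events and for transfers between queues. The other is whether particular coupled families, such as divergence balls, allow fewer admission regions than Theorem 4 does. Our construction uses a number of events proportional to $m|X|$.

## APPENDIX A: PROOF OF THE CONVERSE IN THEOREM 4

We choose the value function first and then build a model for it, in the spirit of the inverse optimality theorem of Boldrin and Montrucchio [3]. The last step is a one-sided version of McShane's extension formula [14].

*The function.* Let $\mathcal A$ be rooted. List $X^-$ as $z^1,z^2,\dots$ so that the points of $\mathcal A$ come first and every point with positive first coordinate is adjacent to an earlier point. This is possible because $\mathcal A$ and $X^-$ are both rooted. Let $\eta=1/(N_1+1)$, and choose $0<\varepsilon<R_0$ with $(\alpha+\lambda_0)\varepsilon<h_1-\alpha R_0$. Define

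$$u(z^k)=-R_0+\varepsilon\bigl(\eta^k-\eta^{|\mathcal A|+1/2}\bigr),$$

$$w(x)=\sum_{l=0}^{x_1-1}u(l,x_2,\dots,x_m)-L\sum_{j\ge2}x_j^2-L_0,$$

where $L=2R_0N_1$ and $L_0$ is chosen below.

We have $\Delta_1w=u$, so $R_0+\Delta_1w$ is positive on $\mathcal A$ and negative on $X^-\setminus\mathcal A$. Since $-2R_0<u<0$, the first sum in $w$ lies in $(-L,0]$. Hence

$$-L(2x_j+2)<\Delta_jw(x)<-2Lx_j\qquad(j\ge2).\tag{12}$$

In particular, $w$ is strictly decreasing in every coordinate.

Put $g=\alpha w+h-\lambda_0B_0w$. Since $0\le B_0w<\varepsilon$,

$$\Delta_1g>h_1-\alpha(R_0+\varepsilon)-\lambda_0\varepsilon>0.$$

Take $L_0$ so large that $g\le0$.

*The events.* Introduce one fixed charge. For each $y\in X$ and each step $d$, introduce an accept/reject event $(y,d)$ with step $d$ and the following reward:

- $w(y)-w(y+d)$, if $y+d\in X$;
- $0$, if $y+d\notin X$ and $d=-e_j$;
- any number above $\max|\Delta_jw|$, if $y+d\notin X$ and $d=e_j$.

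Upward events thus have positive rewards and downward events have nonnegative costs. In all cases $B_{y,d}w(y)=0$. If $y+d\notin X$ and $x+d\in X$, then $B_{y,d}w(x)>0$.

*Claim: if $g(x)>g(y)$, then $B_{y,d}w(x)>0$ for some $d$.*

Suppose first that $x_j\ne y_j$ for some $j\ge2$. Take $d=e_j$ if $x_j<y_j$, and $d=-e_j$ otherwise. Then $x+d\in X$. If $y+d\notin X$, we are done. Otherwise (12) gives $w(x+d)-w(x)>w(y+d)-w(y)$, as required.

Now suppose that $x$ and $y$ differ only in the first coordinate. Then $x_1>y_1$, because $\Delta_1g>0$. If $y_1=0$, take $d=-e_1$. Otherwise, let

$$W=\{y,\ y+e_1,\ \dots,\ x-e_1\}\subseteq X^-,$$

and let $z^k$ be the earliest listed point of $W$. It has an earlier neighbor $z^k+d\in X^-$, which lies outside $W$.

We check that $W+d\subseteq X^-$. This is clear for $d=\pm e_j$ with $j\ge2$. For $d=-e_1$, it follows from $y_1\ge1$. For $d=e_1$, the point $z^k$ must be $x-e_1$, and the inclusion follows from $z^k+e_1\in X^-$. Hence $x+d$ and $y+d$ lie in $X$, and

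$$[w(x+d)-w(x)]-[w(y+d)-w(y)]=\sum_{W+d}u-\sum_Wu\ \ge\ \varepsilon(\eta^{k-1}-N_1\eta^k)>0.$$

This proves the claim.

*The uncertainty set.* Let $\mathcal P=\{p^y:y\in X\}$. The vector $p^y$ gives rate $-g(y)$ to the fixed charge, rate $\Lambda$ to each event $(y,d)$, and rate zero to all other added events. Then

$$\sum_{i\ge1}p_i^yB_iw(x)=g(y)+\Lambda\sum_dB_{y,d}w(x).$$

This equals $g(x)$ when $y=x$. By the claim and the finiteness of $X$, it is at least $g(x)$ for all $x,y$ once $\Lambda$ is large. So $w$ solves (10). By uniqueness, $w$ is the robust value function, and its admission region is $\mathcal A$. □

## APPENDIX B: COUNTEREXAMPLES

### B.1. Sharpness of Condition (4)

Let $\lambda\le\mu$ and $\lambda+\mu\le1$; the case $\lambda>\mu$ is symmetric. Consider an uncontrolled chain on $\{0,1,2\}$. Its upward probability is $\lambda$ at states 0 and 1. Its downward probability is $(\lambda+\mu)/2$ at state 1 and $\mu$ at state 2.

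Every $\mathcal T\ell_s$ is affine, so the test in Theorem 1(i) holds with $I=\mathbb R$. For $f$ with differences $b>a$, however, the second difference of $\mathcal Tf$ is $(2\lambda+\mu-1)(b-a)$. This is positive whenever (4) fails.

### B.2. Batches Destroy Monotonicity in Time

Take $X=\mathbb Z_+$, $h(x)=(x-1)^+$ and $w_T=0$. There are three events:

1. a single arrival, which may be admitted for a reward of 3;
2. a batch of 60 customers, any number of whom may be admitted for a reward of 2 each;
3. an uncontrolled departure.

At every stage, let $\mathcal P=\{(0.2,0,0),\ (0,0.01,0.2)\}$. Then $w_{T-1}=0.6-h$.

Applied to $w_{T-1}$, the first vector gives benefit $0.6$ at $x=0$ and $0.4$ elsewhere. The second gives $0.61$ at $x=0$ and at least $0.6$ elsewhere. Nature chooses the first, so $\Delta w_{T-2}=(-0.2,-2,-2,\dots)$.

Applied to $w_{T-2}$, the first vector gives $0.56$ and $0.2$ at $x=0$ and $x=1$. The second gives $0.018$ and $0.04$, and Nature now chooses it. Thus

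$$\Delta w_{T-1}(0)=0,\qquad\Delta w_{T-2}(0)=-0.2,\qquad\Delta w_{T-3}(0)=-0.178.$$

The model is stationary and $w_{T-1}-w_T$ is NI, yet the marginal value is not monotone in time.
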